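# HOW FAR FROM STAR-SHAPED CAN GEOMETRIC QUANTILE REGIONS BE?

Claude

*Autonomous unpublished manuscript*

**Abstract:**

- The geometric quantiles of a spherical distribution point in the direction of their index vector, and the associated depth decreases along rays. We determine by how much these two properties can fail at a fixed level $\alpha$, for non-atomic distributions on $\mathbb R^d$, $d\ge2$, that are not concentrated on a line. The bounds need no moment condition and do not depend on $d$. For a centrally symmetric distribution, the angle between a quantile and its index vector is at most $\arccos\alpha$, and the depth can increase along a ray from the centre by at most the factor $9/8$. Both bounds are optimal. Without symmetry, the worst angle seen from the geometric median is equivalent to $(4(1-\alpha))^{1/3}$ as $\alpha\uparrow1$. The largest value to which a depth $\delta$ can rise along a ray from the median is equivalent to $2^{-5/3}\delta^{2/3}$ as $\delta\downarrow0$. Finally, if a distribution has a bounded density and a finite mean, its sufficiently extreme regions are exactly star-shaped. In the plane, no moment of lower order would suffice.

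**Key-Words:**

- *geometric quantile; extreme quantile; spatial depth; star-shaped region; sharp inequality.*

**AMS Subject Classification:**

- 62H05, 60E15, 62G32.

## 1. INTRODUCTION

Throughout the paper, $X$ is a random vector in $\mathbb R^d$, $d\geq2$, whose distribution has no atom and is not carried by a line. We write $B^d$ for the open unit ball and $S^{d-1}$ for the unit sphere. The geometric quantile $q(v)$ with index vector $v\in B^d$, due to Chaudhuri [2], is the minimiser of $q\mapsto\mathbb E(\|X-q\|-\|X\|)-\langle v,q\rangle$. The map $q$ is a homeomorphism from $B^d$ onto $\mathbb R^d$ (see [2, 8]), with inverse

$$G(x)=\mathbb E\left(\frac{x-X}{\|x-X\|}\right).$$

The point $q(0)$ is the geometric median. The quantile region of level $\alpha$ and the spatial depth [13] are

$$\mathcal R(\alpha)=\{q(v):\|v\|\le\alpha\}\qquad\text{and}\qquad D(x)=1-\|G(x)\|,$$

so that $\mathcal R(\alpha)=\{D\ge1-\alpha\}$. Regions of high level are used to detect outliers, see for instance [1].

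Girard and Stupfler [5, Proposition 2.2] showed that, under spherical symmetry, $q(v)$ has the direction of $v$ and its norm increases with $\|v\|$. They proved that the first property holds for every distribution in the limit $\|v\|\to1$, and they pointed out that the second cannot be expected in general. Their limit theorem was extended in [10]. It has been refined under moment conditions in [5, 11, 12] and under regular variation in [4]. These results concern one distribution at a time, and do not say how high the level must be. Moment-free bounds on the *norm* of a quantile are given in [12], with constants that depend on the distribution. As for shape, the regions need not be convex [6, 11]. Nagy [9] showed that $D$ need not even decrease along rays from the median, although this is one of the usual requirements on a depth [14]. A point can therefore be flagged as an outlier while a point further out on the same ray is not.

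We ask what is left of the two spherical properties *at a given level, uniformly over all distributions*. We know of no earlier bound on the size of the failure found in [9]. The answer depends on the point from which the rays are drawn. From a centre of symmetry, the depth can rise by at most one eighth of its value. From a point of positive halfspace depth, it can rise by a bounded factor. From the geometric median of an arbitrary distribution, the factor is unbounded, and the optimal bounds involve the exponents $1/3$ and $2/3$.

The paper is organised as follows. The distribution-free bounds are stated in Section 2. Section 3 deals with the extreme regions of a fixed distribution. Section 4 describes the examples which show that the bounds are optimal. Section 5 contains concluding remarks, and the proofs are collected in Section 6.

## 2. DISTRIBUTION-FREE BOUNDS

We call $X$ *angularly symmetric* about $c$ if $(X-c)/\|X-c\|$ and its opposite have the same distribution. Central symmetry is a special case. Angular symmetry implies $c=q(0)$. In all the suprema below, the dimension $d\ge2$ is fixed and arbitrary.

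We begin with the direction. Let $\Theta(\alpha)$ be the supremum of the angle between $q(v)-q(0)$ and $v$, over all distributions and all $v$ with $\alpha\le\|v\|<1$.

**Theorem 2.1.** *Let $\alpha\in(0,1)$ and $u\in S^{d-1}$, and let $\varphi$ be the angle between $q(\alpha u)-q(0)$ and $u$.*

**(i)** *For every distribution, $\varphi\le\pi/2$ and*

$$1-\alpha\;\ge\;\sin^2\frac\varphi2\,\left[1-\Big(1+\tan\frac\varphi2\Big)^{-2}\right]\;\ge\;\sin^3\frac\varphi2 .\tag{2.1}$$

*Moreover, $\Theta(\alpha)\sim(4(1-\alpha))^{1/3}$ as $\alpha\uparrow1$.*

**(ii)** *If $X$ is angularly symmetric, then $\cos\varphi\ge\alpha$. When the supremum defining $\Theta(\alpha)$ is restricted to angularly or to centrally symmetric distributions, it equals $\arccos\alpha$.*

We turn to monotonicity. We say that $y$ *lies beyond $x$ as seen from $c$* if $x=c+se$ and $y=c+te$ for some $e\in S^{d-1}$ and $0<s<t$.

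**Theorem 2.2.** *If $X$ is angularly symmetric about $c$ and $y$ lies beyond $x$ as seen from $c$, then*

$$D(y)\le\frac98\,D(x).$$

*The constant cannot be lowered, even for centrally symmetric distributions with a smooth positive density and for arbitrarily small values of $D(x)$.*

Without symmetry, the natural centre is the deepest point $q(0)$. Let $\Delta(\delta)$ be the supremum of $D(y)$ over all distributions and all pairs such that $D(x)\le\delta$ and $y$ lies beyond $x$ as seen from $q(0)$.

**Theorem 2.3.** *For every $\delta\in(0,1]$, one has $\Delta(\delta)\le3\,\delta^{2/3}$. Moreover,*

$$\Delta(\delta)\sim2^{-5/3}\,\delta^{2/3}\qquad\text{as }\delta\downarrow0 .$$

In particular, $D(y)/D(x)$ is unbounded. A bounded ratio is recovered if the centre is chosen differently. Recall that $c$ has halfspace depth at least $p$ if $\mathbb P(\langle n,X-c\rangle\ge0)\ge p$ for all $n\in S^{d-1}$.

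**Theorem 2.4.** *Let $p\in(0,1/2]$, let $c$ have halfspace depth at least $p$, and let $y$ lie beyond $x$ as seen from $c$. Then $D(y)\le(1+1/p)\,D(x)$. If in addition $D(x)\le p/9$, then*

$$1-\|G(y)\|^2\le\frac{(1+p)^2}{4p}\,\big(1-\|G(x)\|^2\big).\tag{2.2}$$

*For every $p$, the constant in (2.2) is optimal, however small $D(x)$ is required to be.*

The constant in (2.2) has the form of Kantorovich's constant. It equals $9/8$ at $p=1/2$.

**Consequence 1.** The convergence in direction of [5, Theorem 2.1(ii)] is uniform over all distributions, once they are centred at their geometric median. For a fixed distribution with a finite covariance matrix, [5, Theorem 2.2] gives an angle of order at most $(1-\alpha)^{1/2}$. This rate is uniform under symmetry, with no moment condition, but it is not uniform in general.

Theorem 2.1 also says what remains of the monotonicity of the norm. The function $\alpha\mapsto\langle q(\alpha u),u\rangle$ is nondecreasing, because $G$ is the gradient of a convex function. Under angular symmetry about $0$, it follows that

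$$\|q(\beta u)\|\ge\alpha\,\|q(\alpha u)\|\qquad\text{for }0<\alpha<\beta<1 .$$

**Consequence 2.** Under angular symmetry, every segment joining the centre to a point of $\mathcal R(\alpha)$ is contained in $\mathcal R((1+8\alpha)/9)$. For instance, a star-shaped set always fits between $\mathcal R(0.95)$ and $\mathcal R(0.956)$. Equivalently, $D^*(y)=\min_{x\in[c,y]}D(x)$ is nonincreasing along rays from $c$ and satisfies $\frac89D\le D^*\le D$.

There is no analogue for convex hulls, even in the Gaussian case. Take a centred planar Gaussian vector with covariance matrix $\mathrm{diag}(\lambda_1,\lambda_2)$, and consider the two quantiles of level $\alpha$ with index directions $(1,\pm1)/\sqrt2$. By [5, Theorems 2.1 and 2.2], their midpoint has a depth equivalent to $4\lambda_2(1-\alpha)/(\lambda_1+\lambda_2)$ as $\alpha\uparrow1$. This is an arbitrarily small multiple of $1-\alpha$ when $\lambda_2/\lambda_1$ is small.

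**Consequence 3.** Every distribution has a point of halfspace depth at least $1/(d+1)$, see [3]. Seen from such a point, the depth never rises by more than the factor $d+2$. At levels above $1-1/(9(d+1))$, inequality (2.2) holds with the constant $(d+2)^2/(4(d+1))$, which is $4/3$ in the plane. In the worst case, extreme geometric quantile regions are thus closer to being star-shaped about Tukey's median than about their own median.

## 3. EXTREME REGIONS OF A FIXED DISTRIBUTION

The distributions which nearly attain the above bounds change with the level. For a fixed distribution, mild assumptions make the defect vanish at all sufficiently high levels.

**Theorem 3.1.** *Assume that $X$ has a bounded density and that $\mathbb E\|X\|<\infty$. For every $c\in\mathbb R^d$, there is $\alpha_0<1$ such that, for all $\alpha\in(\alpha_0,1)$, the region $\mathcal R(\alpha)$ is star-shaped about $c$, and each ray from $c$ meets the contour $\{\|G\|=\alpha\}$ exactly once.*

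The estimated contours of [5, Section 3] are radial graphs by construction. Theorem 3.1 gives conditions under which the true extreme contours are radial graphs as well. Neither of its assumptions can simply be removed.

**Proposition 3.1.** *Let $d=2$. Each of the following classes contains a distribution for which $\mathcal R(\alpha)$ fails to be star-shaped about $q(0)$ along a sequence of levels tending to $1$:*

**(i)** *the distributions with a bounded density and $\mathbb E\|X\|^a<\infty$, for any given $a\in(0,1)$;*

**(ii)** *the distributions with a locally bounded density and finite moments of all orders.*

## 4. EXTREMAL EXAMPLES

Fix orthonormal vectors $e$ and $n$, and put $w_\theta=\cos\theta\,e+\sin\theta\,n$. We describe discrete distributions, which are then convolved with $\mathcal N(0,h^2I_d)$. The resulting functions $G_h$ satisfy $G_h(x_h)\to G(x)$ whenever $h\to0$, $x_h\to x$ and $x$ is not an atom. The values computed below are therefore limits of values attained by smooth positive densities.

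### 4.1. A centre of given halfspace depth

Let $p\in(0,1/2]$ and $\psi,\chi\in(0,\pi)$. Let $Q$ give mass $1/2$ to each of the points $e-\varepsilon^3w_\psi$ and $e-\varepsilon w_\chi$, and let $\check Q$ be its reflection through the origin. Consider the distribution $(1-p)Q+p\check Q$. Before and after smoothing, the origin has halfspace depth at least $p$, and it is a centre of symmetry if $p=1/2$. For $x=e$ and $y=(1+\varepsilon^2)e$, letting $\varepsilon\to0$ gives

$$G(x)\to p\,e+\frac{1-p}2\,(w_\psi+w_\chi),\qquad G(y)\to\frac{1+p}2\,e+\frac{1-p}2\,w_\chi .\tag{4.1}$$

Take first $p=1/2$ and $\chi=\psi$. The limit of $G(x)$ has norm $\cos(\psi/2)$ and makes the angle $\psi/2$ with $e$. Letting $\psi/2\uparrow\arccos\alpha$ proves the optimality in Theorem 2.1(ii).

Take next $\chi=\rho\psi$ with $\rho=(1+p)/(1-p)$, and let $\psi\to0$. For a bounded random variable $T$, one has $1-\|\mathbb Ew_{\psi T}\|^2\sim\psi^2\,\mathrm{Var}\,T$. The variances corresponding to the two limits in (4.1) are

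$$p+\frac{1-p}2(\rho-1)^2=p\rho\qquad\text{and}\qquad\frac{1-p^2}4\,\rho^2 .$$

The ratio of the second to the first is $(1+p)^2/(4p)$. Both norms tend to $1$, so $D(y)/D(x)$ has the same limit. This proves the optimality in Theorems 2.2 and 2.4.

### 4.2. The geometric median

Let $\psi\in(0,\pi/2)$ and $\sigma=\sin(\psi/2)$. Put mass $\sigma$ at the origin, and mass $(1-\sigma)/2$ at each of the points $e-\varepsilon w_\psi$ and $-\varepsilon^{-1}w_\psi$. As $\varepsilon\to0$,

$$\left\|\mathbb E\left(\frac X{\|X\|}\mathbb 1_{\{X\ne0\}}\right)\right\|\to\frac{1-\sigma}2\,\|e-w_\psi\|=(1-\sigma)\sigma<\sigma .$$

For small $\varepsilon$, the origin is therefore the unique minimiser of $q\mapsto\mathbb E\|X-q\|$. Smoothing changes this function by a uniformly small amount. Hence the smoothed median $m_h$ tends to $0$, and we may use the points $m_h+e$ and $m_h+2e$. For $x=e$ and $y=2e$, letting $\varepsilon\to0$ gives

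$$G(x)\to\sigma e+(1-\sigma)w_\psi,\qquad G(y)\to\frac{1+\sigma}2\,e+\frac{1-\sigma}2\,w_\psi .$$

The limits of $1-\|G\|^2$ are $4\sigma^3(1-\sigma)$ at $x$ and $\sigma^2(1-\sigma^2)$ at $y$. As $\psi\to0$, the limiting values thus satisfy

$$D(x)\sim\psi^3/4,\qquad D(y)\sim\psi^2/8,\qquad\text{angle}(G(x),e)\sim\psi .$$

Choose $\psi^3=4(1-\eta)\delta$, and let $\delta\to0$ and then $\eta\to0$. This gives the asymptotic lower bounds on $\Theta(1-\delta)$ and $\Delta(\delta)$ claimed in Theorems 2.1(i) and 2.3.

The example also explains the exponent $1/3$. A mass of order $\psi$ is enough to hold the median at an angle $\psi$ from the rest of the distribution, as seen from $x$. This mass contributes only an amount of order $\psi\cdot\psi^2$ to $D(x)$.

## 5. CONCLUDING REMARKS

For symmetric distributions, the lack of monotonicity of the spatial depth is a small effect. It can be removed by changing the depth by at most one ninth of its value, in any dimension and whatever the tails. For asymmetric distributions, outlier rules that rely on rays from the geometric median call for more care, since a point of very small depth can be followed by one whose depth is larger by an arbitrary factor. Drawing the rays from a point of large halfspace depth avoids this.

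Two questions are left open. We do not know whether (2.2) holds without the restriction $D(x)\le p/9$. We have also not determined the smallest order of moment that suffices in Theorem 3.1 when $d\ge3$.

## 6. PROOFS

Paragraph 6.1 sets the notation and states four lemmas. The main results are proved in Paragraph 6.2, and the lemmas in Paragraph 6.3. Each distribution-free bound comes from integrating a pointwise inequality, as is customary in moment problems [7].

### 6.1. Preliminary results

In the lemmas, $e$, $n$ and $\xi$ are unit vectors, with $n$ and $\xi$ orthogonal to $e$. We write

$$w(\theta)=\cos\theta\,e+\sin\theta\,\xi,\qquad u=\cos\varphi\,e+\sin\varphi\,n,\qquad\kappa=\langle n,\xi\rangle\in[-1,1].$$

The following fact is used repeatedly.

**(F)** *On any subinterval of $[0,\pi]$, the function $\theta\mapsto a\cos\theta+b\sin\theta$ attains its minimum at an endpoint if $b\ge0$, and its maximum at an endpoint if $b\le0$.*

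Indeed, its derivative divided by $\sin\theta$ is the monotone function $-a+b\cot\theta$.

The first two lemmas serve in the symmetric case.

**Lemma 6.1.** *If $\theta_1,\theta_2\ge0$ and $\theta_1+\theta_2\le\pi$, then $\|w(\theta_1)+w(-\theta_2)-e\|\le1$.*

**Lemma 6.2.** *Let $\varphi\in[0,\pi/2]$. There is a unit vector $u'$, depending only on $e$, $n$ and $\varphi$, such that for all $\xi$ and all angles with $0\le\theta_i'\le\theta_i$ and $\theta_1+\theta_2\le\pi$,*

$$\langle u',w(\theta_1')+w(-\theta_2')\rangle\ge\frac98\,\langle u,w(\theta_1)+w(-\theta_2)\rangle-\frac14 .\tag{6.1}$$

The next lemma concerns the geometric median. Let $\delta_\varphi$ denote the middle term of (2.1).

**Lemma 6.3.** *Let $\varphi\in[0,\pi/2]$. There is a vector $\lambda$, depending only on $e$, $n$ and $\varphi$, such that for all $\xi$ and all $0\le\theta\le\theta_0\le\pi$,*

$$\langle u,w(\theta)\rangle-\langle\lambda,w(\theta_0)\rangle\le1-\delta_\varphi .\tag{6.2}$$

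The last lemma is needed for Theorems 2.3 and 2.4.

**Lemma 6.4.** *Let $p\in(0,1/2]$ and $\|g\|\le1$. Put $\gamma=(1+p)/2$, $K=\gamma^2/p$, $z=(1-\gamma)e+\gamma g$, and*

$$A(\theta)=\|w(\theta)-z\|^2-\|e-z\|^2,\qquad B(\theta)=K\|w(\theta)-g\|^2 .$$

*Let $0\le\theta'\le\theta\le\pi$. Then:*

**(i)** *$A(\theta')\le B(\theta)$.*

**(ii)** *If $\langle g,\xi\rangle\le0$ and $\langle g,e\rangle\ge5/6$, then $A(\theta')\le B(\theta)-B(0)$.*

### 6.2. Proofs of the main results

In the proofs of Theorems 2.1 to 2.4, the centre is translated to the origin, and $x=se$, $y=te$ with $0<s<t$. Write $G(x)=g=\alpha u$, so that $x=q(\alpha u)$. The case $\alpha=0$ is trivial and is left aside. Let $\varphi\in[0,\pi]$ and $n$ be such that $u=\cos\varphi\,e+\sin\varphi\,n$.

Decompose $X=\langle X,e\rangle e-b\,\xi$, where $b\ge0$ and $\xi$ is a unit vector orthogonal to $e$. If $b=0$, take $\xi=-n$. Almost surely, the directions of $-X$, $x-X$ and $y-X$ are $w(\theta_0)$, $w(\theta)$ and $w(\theta')$ respectively, with

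$$0\le\theta'\le\theta\le\theta_0\le\pi .$$

This follows from $\cot\theta=(s-\langle X,e\rangle)/b$ when $b>0$, and it is clear when $b=0$. In particular,

$$\langle G(0),e\rangle\le\langle G(x),e\rangle\le\langle G(y),e\rangle,\qquad D(y)\le1-\alpha\cos\varphi\le D(x)+1-\cos\varphi .\tag{6.3}$$

As in [12], we use the fact that $1-\|G\|^2$ is the total variance of a random unit vector. With the notation of Lemma 6.4, this gives $\mathbb EB(\theta)=K(1-\|G(x)\|^2)$ and

$$1-\|G(y)\|^2\le\mathbb E\|w(\theta')-z\|^2=\gamma^2\|e-g\|^2+\mathbb EA(\theta').\tag{6.4}$$

The optimality statements were established in Section 4, so only the upper bounds remain.

**Proof of Theorem 2.1:**

**(i)** Here $G(0)=\mathbb Ew(\theta_0)=0$, so (6.3) gives $\varphi\le\pi/2$. Taking expectations in (6.2) yields $\alpha\le1-\delta_\varphi$. With $\sigma=\sin(\varphi/2)$ and $\tau=\cos(\varphi/2)$,

$$\delta_\varphi=\sigma^3\,\frac{2\tau+\sigma}{1+2\sigma\tau}\ge\sigma^3,$$

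because $2\tau+\sigma-1-2\sigma\tau=(2\tau-1)(1-\sigma)\ge0$. This proves (2.1). Hence $\Theta(\alpha)\to0$ as $\alpha\uparrow1$. Since $\delta_\varphi\sim\varphi^3/4$ as $\varphi\to0$, it follows that $\Theta(\alpha)\le(1+o(1))(4(1-\alpha))^{1/3}$.

**(ii)** Write $X=RU$ with $R=\|X\|$. Given $U$, draw $\widetilde R$ from the conditional distribution of the norm of $X$ given that its direction is $-U$. By angular symmetry, $\widetilde X=-\widetilde RU$ has the same distribution as $X$.

Put $\theta_1=\theta$ and $\theta_1'=\theta'$. The directions of $x-\widetilde X$ and $y-\widetilde X$ are $w(-\theta_2)$ and $w(-\theta_2')$, with $0\le\theta_2'\le\theta_2\le\pi$. If $b>0$, then

$$\cot\theta_1+\cot\theta_2=\frac sb\Big(1+\frac R{\widetilde R}\Big)>0 .$$

If $b=0$, one of $\theta_1,\theta_2$ is zero. In both cases $\theta_1+\theta_2\le\pi$. Since $2g=\mathbb E(w(\theta_1)+w(-\theta_2))$, Lemma 6.1 gives $\|2g-e\|\le1$. This reads $\|g\|^2\le\langle g,e\rangle$, that is, $\alpha\le\cos\varphi$. □

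**Proof of Theorem 2.2:** Use the pair $(X,\widetilde X)$ just constructed. Since $\varphi\le\pi/2$, we may take expectations in (6.1), which gives

$$2\|G(y)\|\ge2\langle u',G(y)\rangle\ge\frac94\,\|G(x)\|-\frac14 .$$

This is the inequality $D(y)\le\frac98D(x)$. □

**Proof of Theorem 2.3:** Let $D(x)\le\delta$. By (6.3) and (2.1),

$$D(y)\le\delta+2\sin^2(\varphi/2)\le\delta+2\delta^{2/3}\le3\delta^{2/3}.$$

For the asymptotic bound, treat $p\in(0,1/2]$ as a free parameter. We have $\|e-g\|\le\varphi+\delta$ and $1-\|G(x)\|^2\le2\delta$. Inequality (6.4) and Lemma 6.4(i) therefore give

$$D(y)\,(2-D(y))\le\gamma^2\big(\Theta(1-\delta)+\delta\big)^2+2K\delta .$$

Since $\Delta(\delta)\to0$, Theorem 2.1(i) yields $\limsup_{\delta\downarrow0}\delta^{-2/3}\Delta(\delta)\le4^{2/3}\gamma^2/2$. As $p\downarrow0$, we have $\gamma\downarrow1/2$, and the right-hand side tends to $2^{-5/3}$. □

**Proof of Theorem 2.4:** If $D(x)\ge p$, the first claim is trivial and the second does not apply. Assume then that $D(x)<p$, and note that $D(x)=\mathbb E(1-\langle u,w(\theta)\rangle)$, with a nonnegative integrand.

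If $\cos\varphi$ were negative, then $\langle u,w(\theta)\rangle$ would be negative on the event $\{\langle u,X\rangle\ge0\}$. This would force $D(x)\ge p$. Hence $\cos\varphi\ge0$.

The event $E=\{\kappa\le0\}$ contains $\{\langle n,X\rangle\ge0\}$, so $\mathbb P(E)\ge p$. On $E$, we have $\langle u,w(\theta)\rangle\le\cos\varphi$. Thus $D(x)\ge p(1-\cos\varphi)$, and (6.3) gives

$$D(y)\le1-\langle g,e\rangle\le(1+1/p)\,D(x).$$

If $D(x)\le p/9$, the same inequality shows that $1-\langle g,e\rangle\le(1+p)/9\le1/6$. Apply Lemma 6.4(ii) on $E$, and Lemma 6.4(i) on its complement, to get

$$\mathbb EA(\theta')\le\mathbb EB(\theta)-pB(0)=K\big(1-\|G(x)\|^2\big)-\gamma^2\|e-g\|^2 .$$

Inserting this in (6.4) proves (2.2). □

**Proof of Theorem 3.1:** Take $c=0$. The Jacobian of $x\mapsto x/\|x\|$ is bounded by $1/\|x\|$, which is locally integrable for $d\ge2$. As the density is locally bounded, $G$ is continuously differentiable.

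For $x=te$ with $t$ large, put $r=\|x-X\|$, $w=(x-X)/r$ and $u=G(x)/\|G(x)\|$. Let $P_w$ be the orthogonal projection onto $w^\perp$. Then

$$\frac{d}{dt}\|G(te)\|=\mathbb E\Big(\frac\Gamma r\Big),\qquad\text{where }\Gamma=\langle P_wu,P_we\rangle .\tag{6.5}$$

It is enough to show that (6.5) is positive for all $e\in S^{d-1}$ and all $t$ larger than some $t_0$. Indeed, $\|G\|$ tends to $1$ at infinity, so one may then take $\alpha_0=\max_{\|x\|\le t_0}\|G(x)\|$. By compactness, it suffices to show that $\liminf t^3\,\mathbb E(\Gamma/r)>0$ along any sequence with $t\to\infty$ and $e\to e_\infty$.

Let $\Pi$ be the orthogonal projection onto $e_\infty^\perp$, and let $\mu=\mathbb EX$. We have $t(w-e)\to-\Pi X$ and $t\|w-e\|\le2\|X\|$. Dominated convergence gives $t(G(x)-e)\to-\Pi\mu$, and hence $t(u-e)\to-\Pi\mu$. Since $P_ww=0$, it follows that

$$t^3\,\Gamma/r\to\langle\Pi(X-\mu),\Pi X\rangle\qquad\text{almost surely.}$$

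Moreover, $\|u-e\|\le M/t$ for some constant $M$. Writing $\Gamma=\|P_we\|^2+\langle P_w(u-e),P_we\rangle$, we see that

$$\Gamma\ge-M^2/t^2,\qquad\text{and}\qquad\Gamma<0\ \Longrightarrow\ \|P_we\|\le M/t .\tag{6.6}$$

On $\{r\ge t/2\}$, the variable $t^3\Gamma/r$ is therefore at least $-2M^2$. By Fatou's lemma,

$$\liminf\,t^3\,\mathbb E\Big(\frac\Gamma r\,\mathbb 1_{\{r\ge t/2\}}\Big)\ge\mathbb E\|\Pi(X-\mu)\|^2\in(0,\infty].$$

It remains to bound the negative part on $\{r<t/2\}$. The directions $w$ with $\|P_we\|\le M/t$ form a subset of the sphere of measure $O(t^{1-d})$. Fix $\varepsilon>0$, and split according to whether $r\le\varepsilon$ or not. Using (6.6), and polar coordinates about $x$ in the first case, we obtain

$$t^3\,\mathbb E\Big(\frac{\max(-\Gamma,0)}r\,\mathbb 1_{\{r<t/2\}}\Big)\le M't^{2-d}\varepsilon^{d-1}+\frac{M^2}\varepsilon\,t\,\mathbb P(\|X\|>t/2).$$

Here $M'$ depends only on $M$, $d$ and the bound on the density. The last term tends to $0$ because $\mathbb E\|X\|<\infty$. Letting $\varepsilon\to0$ completes the proof. □

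**Proof of Proposition 3.1:** Let $P_0$ have a bounded, compactly supported density, and a mean different from its geometric median. A suitably smoothed mixture of two atoms with unequal weights has this property. Choose the origin and an orthonormal basis $(e,n)$ so that the median is $0$ and the mean is $-\mu n$, with $\mu>0$.

Let $t_1$ be large and $t_{k+1}=\exp(t_k)$. In case (i), pick $b\in(a,1)$ and set $m_k=t_k^{-b}$ and $L_k=t_k^{(1-b)/2}$. In case (ii), set $m_k=L_k=\exp(-t_k)$. With $w_\theta$ as in Section 4, let $Q_k$ be uniform on the sector

$$\Big\{t_ke-r\,w_\theta:\ 0<r<L_k,\ \ \frac\mu{4t_k}<\theta<\frac\mu{2t_k}\Big\},$$

and let $\check Q_k$ be its reflection through the origin. Define

$$P=\beta P_0+\sum_km_k(Q_k+\check Q_k),\qquad\beta=1-2\sum_km_k\ge\frac34 .$$

The added part is symmetric, so the geometric median of $P$ is $0$. The moment conditions hold and the density is locally bounded. In case (i) the density is bounded, because the $k$-th sector has area $\mu m_k/8$.

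Put $t=t_k$ and $x=te$, and let $k\to\infty$. Let $\theta$ and $\varphi$ be the signed angles from $e$ to $w$ and to $u$, so that $\Gamma=\sin\theta\,\sin(\theta-\varphi)$ in (6.5). We split $P$ into three parts.

- The part made of $P_0$ and of the sectors of index less than $k$ lies within $O(\log t)$ of the origin. There, $\sin\theta=-\langle X,n\rangle/t+O(t^{-2}\log^2t)$.
- The two sectors of index $k$ have a mass tending to $0$, and $\theta=O(1/t)$ on them.
- The later sectors have a mass that is exponentially small in $t$, and they lie at distance at least $e^t/2$ from $x$.

Consequently $\varphi\sim\beta\mu/t$. On the support of $Q_k$, we then have $\Gamma\le-c_0/t^2$ for some constant $c_0>0$. The contribution of $Q_k$ to (6.5) is thus at most $-c_0m_k/(t^2L_k)$. All other contributions add up to $O(t^{-3}\log^2t)$.

Now $m_k/L_k$ equals $t^{-(1+b)/2}$ in case (i) and $1$ in case (ii), so (6.5) is negative for large $k$. There is then a point $y_k$, beyond $t_ke$, with $\|G(y_k)\|<\|G(t_ke)\|$. The region of level $\|G(y_k)\|$ contains $y_k$ but not $t_ke$, and these levels tend to $1$. □

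### 6.3. Proofs of the preliminary results

**Proof of Lemma 6.1:** Put $\theta_\pm=(\theta_1\pm\theta_2)/2$, so that $|\theta_-|\le\theta_+\le\pi/2$. Then $w(\theta_1)+w(-\theta_2)=2\cos\theta_+\,w(\theta_-)$. The squared norm in the statement equals $1+4\cos\theta_+(\cos\theta_+-\cos\theta_-)$, which is at most $1$. □

**Proof of Lemma 6.2:** Put $C=\cos\varphi$, and define $\varphi'\in[0,\varphi]$ by

$$\cos\varphi'=C'=\max\Big(\frac{7+9C}{16},\,\frac34\Big).$$

Let $u'=\cos\varphi'\,e+\sin\varphi'\,n$ and $a=\frac98u-u'=a_1e+a_2n$. Note that $a_2\ge0$.

We first show that

$$a_1+\|a\|\le\frac14 .\tag{6.7}$$

It suffices to check that $a_2^2\le\frac1{16}-\frac12a_1$.

If $C\ge5/9$, put $\sigma=\sin(\varphi/2)$. Then $\sin(\varphi'/2)=\frac34\sigma$ and $\frac1{16}-\frac12a_1=\frac9{16}\sigma^2$, while

$$a_2=\frac94\,\sigma\cos\frac\varphi2-\frac32\,\sigma\cos\frac{\varphi'}2\le\frac34\,\sigma .$$

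If $C<5/9$, then $\frac1{16}-\frac12a_1=(7-9C)/16$, and

$$4a_2=\frac92\sin\varphi-\sqrt7\le\sqrt7-\frac94C\le\sqrt{7-9C}.$$

The first inequality holds because $\frac94(2\sin\varphi+\cos\varphi)\le\frac94\sqrt5<2\sqrt7$. The second holds at $C=0$ and at $C=5/9$, and hence in between by concavity. This proves (6.7).

For fixed angles, both sides of (6.1) are affine in $\kappa$. The case $\kappa=-1$ becomes the case $\kappa=1$ when the indices are exchanged. We may therefore assume that $\xi=n$. Write $w_1=w(\theta_1)$ and $w_2=w(-\theta_2)$, and define $w_1',w_2'$ similarly.

Suppose first that $\langle u,w_1+w_2\rangle\le0$. By Lemma 6.1, $\langle u',w_1'+w_2'\rangle\ge C'-1\ge-1/4$, and (6.1) follows.

Suppose now that $\langle u,w_1+w_2\rangle>0$. Then $\theta_2<\pi-\varphi$. Otherwise we would have $\theta_1\le\pi-\theta_2\le\varphi$, and so $\cos(\varphi-\theta_1)\le-\cos(\varphi+\theta_2)$, a contradiction. It follows that $\theta_2+\varphi'<\pi$, whence

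$$\langle u',w_2'\rangle\ge\langle u',w_2\rangle .$$

Furthermore, (F) gives $\langle u',w_1'\rangle\ge\min(\langle u',w_1\rangle,\,C')$. It is thus enough to prove the two inequalities

$$\langle a,w_1+w_2\rangle\le\frac14\qquad\text{and}\qquad\frac98+\langle a,w_2\rangle\le C'+\frac14 .$$

The first follows from Lemma 6.1 and (6.7). For the second, $\langle a,w_2\rangle=a_1\cos\theta_2-a_2\sin\theta_2$, so by (F) it suffices to consider $\theta_2=0$ and $\theta_2=\pi-\varphi$. At $\theta_2=0$, the inequality reads $C'\ge(7+9C)/16$. At $\theta_2=\pi-\varphi$, we have $w_2=-u$, and it reads $\langle u',u\rangle\le C'+1/4$. Both hold by the definition of $C'$. □

**Proof of Lemma 6.3:** Put $\sigma=\sin(\varphi/2)$, $\tau=\cos(\varphi/2)$ and $k=\tau/(\sigma+\tau)$. Then $\delta_\varphi=\sigma^2(1-k^2)$. Define

$$\lambda=-\delta_\varphi\,e+2k\sigma^2\,n .$$

We have $\|\lambda\|=\sigma^2(1+k^2)$, and therefore

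$$\cos\varphi+\|\lambda\|=1-\delta_\varphi .\tag{6.8}$$

Expanding the squares gives

$$\|u-\lambda\|^2-(1-\delta_\varphi)^2=4\sigma^2\big[(\tau-k\sigma)^2-k^2\tau^2\big].$$

The bracket vanishes because $\tau-k\sigma=k\tau$. Hence

$$\|u-\lambda\|=1-\delta_\varphi .\tag{6.9}$$

The left-hand side of (6.2) is affine in $\kappa$, so we may assume that $\xi=\pm n$. For fixed $\theta_0$, we maximise $\langle u,w(\theta)\rangle=\cos(\theta\mp\varphi)$ over $\theta\in[0,\theta_0]$. There are three possibilities.

- The maximum is attained at $\theta=0$. Then (6.2) follows from (6.8).
- The maximum is attained at $\theta=\theta_0$. Then (6.2) follows from (6.9).
- We have $\xi=n$ and $\theta_0\ge\varphi$, and the maximum is $1$. We then need $\langle\lambda,w(\theta_0)\rangle\ge\delta_\varphi$ on $[\varphi,\pi]$, and by (F) it suffices to check the endpoints. At $\theta_0=\pi$ there is equality. At $\theta_0=\varphi$, (6.9) gives $\langle\lambda,u\rangle=1-\langle u-\lambda,u\rangle\ge\delta_\varphi$. □

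**Proof of Lemma 6.4:** Put $g_1=\langle g,e\rangle$ and $z_1=\langle z,e\rangle$. Since $w(\theta)$ and $e$ are unit vectors, $A(\theta)=2\langle z,e-w(\theta)\rangle$. In particular, $A(\theta)\le2(z_1+\|z\|)$ for all $\theta$.

**(i)** Using $p=2\gamma-1$, one checks that

$$B(\theta)-A(\theta)=\frac1p\,\big\|(1-\gamma)(w(\theta)-e)-\gamma(g-e)\big\|^2\ge0 .$$

Moreover, $\gamma(e+g)=z+pe$, so that

$$B(\pi)=\frac{\|z+pe\|^2}p=\frac{\|z\|^2}p+2z_1+p\ge2(z_1+\|z\|).$$

If $\langle g,\xi\rangle\ge0$, then $\langle z,\xi\rangle\ge0$, and (F) gives $A(\theta')\le\max(A(0),A(\theta))\le B(\theta)$. If $\langle g,\xi\rangle\le0$, then (F) gives

$$B(\theta)\ge\min(B(\theta'),B(\pi)),\tag{6.10}$$

and both terms in the minimum are at least $A(\theta')$.

**(ii)** Put $\eta=1-g_1$. Since $p\le1/2$, we have

$$\eta\le\frac16\le\frac{(1-p)^2}{1+p}=\frac{2K-2}{2K-\gamma}.$$

Together with $\|z\|\le1$, this gives

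$$z_1+\|z\|\le2-\gamma\eta\le2Kg_1 .$$

Hence $B(\pi)-B(0)=4Kg_1\ge A(\theta')$. The last display also implies $z_1\le Kg_1$. As $K\ge\gamma$ and $\langle g,\xi\rangle\le0$, we obtain

$$B(\theta')-B(0)-A(\theta')=2(Kg_1-z_1)(1-\cos\theta')-2(K-\gamma)\langle g,\xi\rangle\sin\theta'\ge0 .$$

The result now follows from (6.10). □
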